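\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}

\title{Limits of importance sampling with independent increments for Asian calls in L\'evy models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Genin and Tankov \cite{GT} constructed deterministic Esscher transforms for Monte Carlo pricing of options with concave log-pay-off, such as the Asian put. We study the arithmetic Asian call in their large deviations regime, for L\'evy processes with upward jumps whose cumulant generating function is finite near $[0,1]$. In each such model, at all sufficiently large strikes, every equivalent change of measure which keeps the increments independent has exponentially large relative variance. When the left tail is the heavier one, we locate the critical strike exactly, for short maturities and under mild tail conditions. In the variance gamma example of \cite{GT} it is about $76\%$ of the spot for a one-year option. Under regularity conditions on both tails we also find the sharp growth, in the strike, of the loss of the best Esscher transform. Finally, we show that replacing the differential equation for the Esscher parameter by a pure death process gives an explicit estimator which is logarithmically efficient at every strike.
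\end{abstract}

\section{Introduction}

This paper asks how far importance sampling with independent increments can be taken beyond concave log-pay-offs when the asset price has jumps. We consider one asset $S_t=e^{X_t}$, where $X$ is a L\'evy process with $G(y)=\log\E[e^{yX_1}]$, and the Asian call, whose log-pay-off is
$$
H(x)=\log\big(A(x)-K\big)^+,\qquad A(x)=\frac1T\int_0^Te^{x_t}dt .
$$
We write $(-\lambda_-,\lambda_+)$ for the interior of $\{G<\infty\}$. Throughout, $\lambda_->0$, $\lambda_+>1$, and $X$ has upward jumps.

Genin and Tankov \cite{GT} sample $X$ under the path-dependent Esscher transform, with density proportional to $\exp\int X_t\,\theta(dt)$ for a deterministic measure $\theta$. They choose $\theta$ by studying the second moment for the pay-off $e^{H(X^\eps)/\eps}$ as $\eps\to0$, where $X^\eps_t=\eps X_{t/\eps}$. The value $\eps=1$ gives the original option. For concave log-pay-offs they solve this problem by convex duality, and for the Asian put it reduces to an ordinary differential equation. The log-pay-off of the call is not concave. The same equation still produces a candidate for $\theta$, but duality no longer says whether the candidate is good, or whether another choice is better.

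For continuous models, deterministic changes of drift have been applied to Asian calls with success by Glasserman, Heidelberger and Shahabuddin \cite{GHS} and by Guasoni and Robertson \cite{GR}. Without concavity their efficiency depends on a minimax identity, which must be checked separately. The corresponding duality question for the Heston model is left aside in \cite{GJZ}. Guyader and Touchette \cite{GuT} give general necessary and sufficient conditions for a given change of measure to be efficient. Glasserman and Wang \cite{GW} showed that the measure suggested by large deviations can fail, and Blanchet, Lam and Zwart \cite{BLZ} showed that a natural tilt has infinite variance for perpetuities. Lower bounds for whole classes of state-independent schemes are known for tandem queues \cite{dB} and heavy-tailed random walks \cite{BJZ}. We know of no such bound for Asian options in models with jumps.

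Call an estimator efficient if its relative second moment is $e^{o(1/\eps)}$. Our results are as follows.
\begin{itemize}
\item At all sufficiently large strikes, no equivalent change of measure with independent increments is efficient (Theorem \ref{large.thm}). The new L\'evy measure may depend arbitrarily on time, on the strike and on $\eps$.
\item If $1<\lambda_-<\lambda_+$, this failure occurs at every strike above an explicit level $K_c$, and there the candidate has infinite variance, even for $\eps=1$. If also $\lambda_+>2$, $G$ is integrable near $-\lambda_-$ and $T$ is small enough, the candidate is efficient at every strike below $K_c$ (Theorem \ref{crit.thm}). For the one-asset variance gamma model of \cite{GT}, any $T\le3$ is small enough. For $T=1$ one finds $K_c\approx0.76$, so the failure includes the at-the-money call.
\item If $1<\lambda_\pm<\infty$, the best Esscher transform has relative second moment of order $K^{((\lambda_+-\lambda_-)^++o(1))/\eps}$ as $\eps\to0$ and then $K\to\infty$. Theorem \ref{size.thm} proves this in a form which also covers Merton's model, and at $\eps=1$ for regular exponential tails.
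\item If the differential equation is replaced by a pure death process with the same drift, the resulting random Esscher transform gives a bounded estimator which is efficient at every strike (Theorem \ref{death.thm}).
\end{itemize}

The proofs of the first two results start by showing that an efficient measure must be close to the candidate. This idea goes back to the uniqueness theorems of Bucklew, Ney and Sadowsky \cite{BNS} and Sadowsky \cite{Sad}. We then exhibit paths which the candidate samples too rarely: those which rise late, when the tilt has decayed, and those which rise early and then crash. The last result uses a mixture of exponential tilts, a device going back to \cite{SB}; see \cite{LX} for exponential integrals of Gaussian fields. Our mixture comes from the classical expansion of integer moments of exponential functionals \cite{CPY}.

Section \ref{prelim.sec} describes the sampling measures and two tools for lower bounds. Section \ref{main.sec} states and proves the main results, and Section \ref{ex.sec} applies them to specific models. A uniform Chernoff bound is proved in the Appendix.

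\section{Changes of measure for L\'evy processes}\label{prelim.sec}

\paragraph{Notation and assumptions}
Let $X$ have Gaussian coefficient $\sigma^2\ge0$ and L\'evy measure $\nu$. Our standing assumption is
\begin{itemize}
\item[(A)] $\lambda_->0$, $\lambda_+>1$ and $\nu((0,\infty))>0$.
\end{itemize}
The numbers $\lambda_\pm$ may be infinite. The martingale condition $G(1)=0$ is not needed. Put $\mu=\E[X_1]$ and $m(du)=\sigma^2\delta_0(du)+u^2\nu(du)$. Then
$$
G_0(y):=G(y)-\mu y=\int\frac{e^{yu}-1-yu}{u^2}\,m(du)\ge0,\qquad
G'(y)=\mu+\int\frac{e^{yu}-1}{u}\,m(du).
$$
Integrands are extended by continuity to $u=0$. We use the second formula to define $G'(y)$ for all real $y$. Thus $G'=+\infty$ on $(\lambda_+,\infty)$, $G'=-\infty$ on $(-\infty,-\lambda_-)$, and $G'(y)\to\infty$ as $y\to\infty$.

A path is a right-continuous function $x$ on $[0,T]$ with left limits and $x_0=0$. If $y_t=\theta([t,T])$ for a bounded signed measure $\theta$, we write $\int y\,dx=\int_{[0,T]}x_t\,\theta(dt)$. By \cite[Lemma 2]{GT},
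\begin{equation}\label{laplace}
\E\Big[e^{\frac1\eps\int y\,dX^\eps}\Big]=e^{\frac1\eps\int_0^TG(y_t)dt}.
\end{equation}

\paragraph{Two classes of sampling measures}
Let $w:[0,T]\times\mathbb R\to\mathbb R$ be a Borel function such that $f_w(t,u)=(e^{w(t,u)u/2}-1)/u$ belongs to $L^2(dt\otimes m)$. Denote by $\PP^w$ the law under which $X$ has independent increments and, at time $t/\eps$, has L\'evy measure $e^{w(t,u)u}\nu(du)$ and an additional drift $\sigma^2w(t,0)$ in its Brownian part. These Girsanov transforms form the class $\mathcal I$. They are exactly the laws equivalent to $\PP$ on $[0,T/\eps]$ under which the increments are independent \cite[Section IV.4]{JS}.

The class $\mathcal E\subset\mathcal I$ of Esscher transforms corresponds to $w(t,u)=y_t=\theta([t,T])$ with $\int G(y_t)dt<\infty$. In this case
$$
\frac{d\PP^y}{d\PP}=\exp\frac1\eps\Big(\int y\,dX^\eps-\int_0^TG(y_t)dt\Big).
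$$
The price and the second moment of its estimator under $\Q$ are
$$
p_\eps=\E\big[e^{H(X^\eps)/\eps}\big],\qquad q_\eps(\Q)=\E\Big[e^{2H(X^\eps)/\eps}\frac{d\PP}{d\Q}\Big]\ge p_\eps^2 .
$$

\begin{definition}
A family of unbiased estimators of $p_\eps$ is \emph{efficient} if its second moment is $p_\eps^2e^{o(1/\eps)}$. The \emph{loss} of a class $\mathcal C\in\{\mathcal E,\mathcal I\}$ is
$$
L_{\mathcal C}(K)=\liminf_{\eps\to0}\,\eps\log\inf_{\Q\in\mathcal C}\frac{q_\eps(\Q)}{p_\eps^2}.
$$
\end{definition}
Clearly $L_{\mathcal E}\ge L_{\mathcal I}\ge0$. The infimum is taken before the limit, so a positive loss also applies to parameters tuned numerically, as in \cite{Kaw}.

\paragraph{Divergences}
For $0<\gamma<1$, the exponential formulas for Brownian motion and Poisson measures give $\E^w[(d\PP^v/d\PP^w)^\gamma]=e^{-\gamma D_\gamma(w|v)/\eps}$, where
$$
D_\gamma(w|v)=\iint\frac{(1-\gamma)e^{wu}+\gamma e^{vu}-e^{((1-\gamma)w+\gamma v)u}}{\gamma u^2}\,m(du)\,dt .
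$$
In particular $D_{1/2}(w|v)=\|f_w-f_v\|^2_{L^2}$. The integrand is nonnegative, and as $\gamma\to0$ it converges to that of
$$
D(w|v)=\iint\frac{e^{vu}-e^{wu}+(w-v)ue^{wu}}{u^2}\,m(du)\,dt .
$$

We call $w$ a \emph{test function} if it is bounded and, for large $|u|$, takes values in a compact subset of $(-\lambda_-,\lambda_+)$. Its mean path $x^w$ and its value $U(w)$ are defined by
$$
\dot x^w_t=\mu+\int\frac{e^{w(t,u)u}-1}{u}\,m(du),\qquad U(w)=H(x^w)-D(w|0).
$$
If $y$ depends only on $t$, and $y$ and $G(y)$ are bounded, subtracting the integrands gives
\begin{equation}\label{Did}
D(w|y)=D(w|0)-\int y\,dx^w+\int_0^TG(y_t)dt .
\end{equation}
If $y$ is itself a test function, it follows that
\begin{equation}\label{three}
D(w|0)=D(y|0)+\int y\,d(x^w-x^y)+D(w|y).
\end{equation}

\begin{lemma}\label{lower.lm}
Let $w$ be a test function with $H(x^w)>-\infty$. Then $\liminf_{\eps\to0}\eps\log p_\eps\ge U(w)$. Moreover, for each $\gamma\in(0,1)$ and uniformly in $v$,
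$$
\eps\log q_\eps(\PP^v)\ge2U(w)+D_\gamma(w|v)-o(1).
$$
\end{lemma}
\begin{proof}
Under $\PP^w$, the process $X^\eps-x^w$ is a martingale with variance $O(\eps)$, and $\eps\log(d\PP^w/d\PP)$ has mean $D(w|0)$ and variance $O(\eps)$. The functional $H$ is continuous at $x^w$ for the uniform norm. Hence there are events $\Omega_\eps$ with $\PP^w(\Omega_\eps)\to1$ on which
$$
e^{H(X^\eps)/\eps}\frac{d\PP}{d\PP^w}\ge e^{(U(w)-o(1))/\eps}.
$$
This proves the first claim. It also gives $q_\eps(\PP^v)\ge e^{(2U(w)-o(1))/\eps}\,\E^w[Z\mathbf 1_{\Omega_\eps}]$, where $Z=d\PP^w/d\PP^v$. The second claim now follows from H\"older's inequality in the form
$\PP^w(\Omega_\eps)^{1+\gamma}\le\E^w[Z\mathbf 1_{\Omega_\eps}]^\gamma\,\E^w[Z^{-\gamma}]$.
\end{proof}

\begin{lemma}\label{push.lm}
Let $y$ be a test function depending only on $t$, let $I\subset[0,T]$ be an interval, and let $\kappa\ne0$. Suppose that
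$$
0<\Delta<\Big|\int_I\big(G'(y_t+\kappa)-G'(y_t)\big)dt\Big| .
$$
Then there is a test function $w$, equal to $y$ for $t\notin I$, such that $x^w-x^y$ is monotone with total increment $\operatorname{sign}(\kappa)\Delta$, and $D(w|y)\le|\kappa|\Delta$.
\end{lemma}
\begin{proof}
Take $w=y+\kappa'\mathbf 1_{I\times[-R,R]}$. For $\kappa'=\kappa$ and large $R$, the size of the increment exceeds $\Delta$ by monotone convergence. By continuity it equals $\Delta$ for some $\kappa'$ between $0$ and $\kappa$. Then $D(w|y)\le D(w|y)+D(y|w)=|\kappa'|\Delta$.
\end{proof}

We say that $w$ is obtained by \emph{pushing} $y$ up (or down) by $\Delta$ on $I$ at unit cost $|\kappa|$. Pushes on disjoint intervals can be combined, and their effects on the mean path and on $D(\cdot|y)$ add up.

\section{Main results}\label{main.sec}

\paragraph{The candidate parameter}
Fix $s\in[1,\lambda_+)$. There is a unique $C=C(s)>\max_{[0,s]}G$ such that
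\begin{equation}\label{Cdef}
\int_0^s\frac{dy}{g(y)}=T,\qquad\text{where }g=C-G,
\end{equation}
because the integral decreases from $\infty$ to $0$ as $C$ increases. The constant $C$ is continuous in $s$. By \eqref{Cdef}, $g$ takes the value $s/T$, so
\begin{equation}\label{gbound}
|g(y)-s/T|\le\max_{[0,s]}G-\min_{[0,s]}G,\qquad0\le y\le s .
\end{equation}
Let $y=y^s$ be the solution of
\begin{equation}\label{ode}
\dot y_t=-g(y_t),\qquad y_0=s,\quad y_T=0 .
\end{equation}
Up to time reversal, this is the equation found for the put in \cite[Remark 3]{GT}. Write $x^s=x^{y^s}$ and $A_s=A(x^s)$. Since $\frac d{dt}\log g(y_t)=G'(y_t)=\dot x^s_t$,
\begin{equation}\label{facts}
e^{x^s_t}=\frac{g(y_t)}{g(s)},\qquad A_s=\frac s{Tg(s)},\qquad\int_0^TG(y_t)dt=CT-s .
\end{equation}
Thus $y_t=s\rho([t,T])$, where $\rho(dt)=e^{x^s_t}dt/(TA_s)$ is a probability measure. Integrating by parts in $\int_0^Ty_tG'(y_t)dt=\int_0^syG'(y)g(y)^{-1}dy$, we obtain
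\begin{equation}\label{Lambda}
\Lambda(s):=s\log A_s-D(y^s|0)=s\log\frac sT-s+CT-\int_0^s\log g(y)\,dy .
\end{equation}

For $s>1$ and $a>0$,
\begin{equation}\label{conj}
\log(a-K)^+\le s\log a+\hat h(s),\qquad\hat h(s)=(s-1)\log\frac{s-1}K-s\log s,
\end{equation}
with equality at $a=sK/(s-1)$. We therefore associate with $s$ the strike
\begin{equation}\label{Ks}
K(s)=\Big(1-\frac1s\Big)A_s=\frac{s-1}{T\,(C(s)-G(s))}.
\end{equation}
Equation \eqref{Cdef} can be written as
$$
T=\int_0^1\Big(\frac1{TA_s}+\int_\xi^1G'(sr)dr\Big)^{-1}d\xi .
$$
The inner integral increases with $s$, hence so does $A_s$. Therefore $K(\cdot)$ is continuous and strictly increasing, with $K(1)=0$. If $\lambda_+=\infty$, the inner integral is nonnegative for large $s$ and tends to infinity for each $\xi<1$. Dominated convergence then shows that $A_s$ cannot stay bounded, so $K(s)\to\infty$.

\paragraph{A random version of the candidate}
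For $\eps\le1$ let $N=\lfloor s/\eps\rfloor$, and let $\ell_1,\dots,\ell_N$ be independent exponential variables with rates $g(sk/N)/\eps$. Let $Y$ be the process which starts at $s$, decreases in steps of $s/N$, and spends time $\ell_k$ at level $sk/N$. Put $\ell_0=T-\sum_{k=1}^N\ell_k$ and
$$
W=\Big(\frac1T\int_0^Te^{sX^\eps_t/(N\eps)}dt\Big)^N,\qquad
\Pi_\eps=N!\,e^{CT/\eps}\prod_{k=1}^N\frac{\eps}{Tg(sk/N)} .
$$

\begin{lemma}\label{death.lm}
We have $W\ge A(X^\eps)^{s/\eps}$ and $\eps\log\Pi_\eps\to\Lambda(s)$. For every nonnegative functional $f$ of $X^\eps$,
\begin{equation}\label{mixture}
\E[fW]=\Pi_\eps\,\E_\ell\big[\mathbf 1_{\ell_0>0}\,e^{-C\ell_0/\eps}\,\E^Y[f]\big].
\end{equation}
In particular $\E[W]\le\Pi_\eps$.
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality, since $s/(N\eps)\ge1$. The second follows from Stirling's formula and \eqref{Lambda}. Expanding the power gives
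$$
W=\frac{N!}{T^N}\int_{0<\tau_1<\dots<\tau_N<T}e^{\frac1\eps\int Y\,dX^\eps}d\tau,\qquad Y_t=\frac sN\,\#\{j:\tau_j\ge t\}.
$$
If $\ell_k$ is the time which this function spends at level $sk/N$, then
$$
\E\big[fe^{\frac1\eps\int Y\,dX^\eps}\big]=\E^Y[f]\,\exp\frac1\eps\Big(CT-C\ell_0-\sum_{k=1}^Ng(sk/N)\ell_k\Big).
$$
Changing variables from $\tau$ to $(\ell_1,\dots,\ell_N)$ gives \eqref{mixture}. The last claim holds because $C>0$.
\end{proof}

We can now compute the exponential rate of the price. For Brownian motion, the large deviations of the average are given in \cite{PZ}. Put
$$
V=V(K)=\inf_{1<s<\lambda_+}\{\Lambda(s)+\hat h(s)\}.
$$

\begin{proposition}\label{price.prop}
For every $K>0$, $\eps\log p_\eps\to V$. There are test functions $w_k$ with $U(w_k)\to V$ which converge $dt\otimes m$-almost everywhere to a function $y^K$ of $t$ alone, described as follows.
\begin{itemize}
\item[i.] If $K=K(s)$ with $1<s<\lambda_+$, then $y^K=y^s$ and $V=U(y^s)=\Lambda(s)+\hat h(s)$.
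\item[ii.] Otherwise $\lambda_+$ and $G(\lambda_+)$ are finite, and $y^K$ is a uniform limit of functions $y^{s_k}$, where $s_k\uparrow\lambda_+$ and $C(s_k)$ has a finite limit $C$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{conj} and Lemma \ref{death.lm}, $\limsup\eps\log p_\eps\le V$. By Lemma \ref{lower.lm} it remains to find $w_k$ with $\liminf U(w_k)\ge V$. In case i, equality holds in \eqref{conj} at $a=A_s$. Hence $U(y^s)=\Lambda(s)+\hat h(s)$, and we take $w_k=y^s$.

In case ii, $K>K(s)$ for all $s$, so $\lambda_+<\infty$. Let $s_k\uparrow\lambda_+$. By \eqref{Ks}, $g(s_k)$ is bounded away from zero. By concavity, $g\ge\min(C(s_k),g(s_k))$ on $[0,s_k]$. If $C(s_k)$ tended to infinity along a subsequence, the integral in \eqref{Cdef} would tend to zero by dominated convergence. Hence $C(s_k)$ is bounded, and $G$ is finite and continuous on $[0,\lambda_+]$. The functions $y^{s_k}$ are uniformly Lipschitz, so after passing to a subsequence they converge uniformly and $C(s_k)$ converges.

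The numbers $\Delta_k=\log(K/K(s_k))$ are positive and bounded. Obtain $w_k$ by pushing $y^{s_k}$ up by $\Delta_k$ on $[0,T/k]$ at unit cost $\kappa_k=2(\lambda_+-s_k)$. This is possible because $G'(y^{s_k}_t+\kappa_k)=\infty$ for small $t$. The $\rho$-mass of $[0,T/k]$ tends to zero, so
$$
A(x^{w_k})=(1-o(1))A_{s_k}e^{\Delta_k}=(1-o(1))\frac{s_kK}{s_k-1}.
$$
Hence $H(x^{w_k})=s_k(\log A_{s_k}+\Delta_k)+\hat h(s_k)-o(1)$. By \eqref{three}, $D(w_k|0)\le D(y^{s_k}|0)+(s_k+\kappa_k)\Delta_k$. Therefore $U(w_k)\ge\Lambda(s_k)+\hat h(s_k)-o(1)\ge V-o(1)$.
\end{proof}

The next proposition shows that a test function which defeats the candidate $y^K$ defeats the whole class $\mathcal I$.

\begin{proposition}\label{rigid.prop}
If some test function $w$ satisfies
$$
\Gamma(w):=2U(w)+D(w|y^K)-2V>0,
$$
then $L_{\mathcal I}(K)>0$.
\end{proposition}
\begin{proof}
Suppose that $L_{\mathcal I}(K)=0$. Then there are $\eps_j\to0$ and $v_j$ with $\eps_j\log q_{\eps_j}(\PP^{v_j})\to2V$. Lemma \ref{lower.lm} with $\gamma=1/2$ gives
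$$
\limsup_j\|f_{w_k}-f_{v_j}\|^2_{L^2}\le2(V-U(w_k)).
$$
We can thus choose $j_k\to\infty$ so that $f_{w_k}-f_{v_{j_k}}\to0$ in $L^2$ and, along a subsequence, almost everywhere. For each $u$, $f_w$ is a continuous and strictly increasing function of the value of $w$. Hence $v_{j_k}\to y^K$ almost everywhere along this subsequence.

Now apply Lemma \ref{lower.lm} to $w$. By Fatou's lemma, $2V\ge2U(w)+D_\gamma(w|y^K)$ for each $\gamma$. Letting $\gamma\to0$ and using Fatou's lemma again, we get $\Gamma(w)\le0$, a contradiction.
\end{proof}

Writing $x^w_t=\mu t+\psi_t$, we have by \eqref{Did}
\begin{equation}\label{Gamma}
\Gamma(w)=2H(x^w)-D(w|0)-\int y^Kd\psi+\int_0^TG_0(y^K_t)dt-2V .
\end{equation}

\paragraph{Failure at large strikes}

\begin{theorem}\label{large.thm}
Let Assumption (A) hold and let $T>0$. There is $K_0<\infty$ such that $L_{\mathcal I}(K)>0$ for every $K>K_0$.
\end{theorem}
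\begin{proof}
We write $y=y^K$ and construct a test function with $\Gamma(w)>0$.

\emph{Case 1: $\lambda_+<\infty$.} Here $O(1)$ denotes quantities bounded in $K\ge1$. Put $b=1+C-\inf_{[0,\lambda_+)}G\ge1$, which depends on $K$. In both cases of Proposition \ref{price.prop}, \eqref{ode} and \eqref{facts} give
$$
0\le y_t\le b(T-t),\qquad\int_0^TG_0(y_t)dt\ge bT-O(1).
$$
Fix $0<\delta<\min(T,\lambda_+-1,\lambda_+/4)$ and put $\tau=\delta/(2b)$. Obtain $w$ by pushing the zero function up by
$$
\Delta=\log(2KT/\tau)+|\mu|T
$$
on $[T-2\tau,T-\tau]$, at unit cost $\lambda_++\delta$. Then $A(x^w)\ge2K$, and $y\le\delta$ where the push takes place. Moreover,
$$
V\le\Lambda(\lambda_+-\delta)+\hat h(\lambda_+-\delta)=(1-\lambda_++\delta)\log K+O(1).
$$
By \eqref{Gamma},
\begin{align*}
\Gamma(w)&\ge2\log K-(\lambda_++2\delta)(\log K+\log b)+bT-2V-O(1)\\
&\ge(\lambda_+-4\delta)\log K-O(1),
\end{align*}
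because $bT-(\lambda_++2\delta)\log b$ is bounded below. This is positive for large $K$.

\emph{Case 2: $\lambda_+=\infty$.} Now $K=K(s)$, and $s\to\infty$ as $K\to\infty$. Consider the time intervals
$$
I_1=\{t:y_t\ge0.9s\},\qquad I_2=\{t:0.1s\le y_t\le0.2s\}.
$$
We push $y$ down by $20$ on $I_1$ at unit cost $s/10$, and up by $23$ on $I_2$ at unit cost $s$. Let us check that Lemma \ref{push.lm} allows this for large $s$.

For large $s$ we have $G(0.9s)\ge0$, so by convexity $g$ is smaller on $[0.9s,s]$ than on $[0,0.9s]$. Hence $|I_1|\ge T/10$. Since $G''\ge m([0,\infty))>0$ on $[0,\infty)$,
$$
\int_{I_1}\big(G'(y_t)-G'(y_t-s/10)\big)dt\ge\frac{Ts}{100}\,m([0,\infty))\to\infty .
$$
Next, $G''(y)=\int e^{yu}m(du)$ is log-convex and tends to infinity, so $(\log G'')'\ge c>0$ for large arguments. For large $s$, \eqref{gbound} gives
$$
g\le s/T+|\mu|s+s^2G''(s)/2\le s^2G''(s),
$$
and hence $|I_2|\ge1/(10sG''(s))$. For $t\in I_2$,
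$$
G'(y_t+s)-G'(y_t)\ge\int_{1.05s}^{1.1s}G''(r)dr\ge\frac s{20}\,e^{cs/20}G''(s).
$$
The integral over $I_2$ is therefore at least $e^{cs/20}/200$, and both pushes are possible.

Let $\varphi=x^w-x^s$. After $I_2$ we have $\varphi=3$, and these times have $\rho$-mass $0.1$. Thus $A(x^w)/A_s=\int e^\varphi d\rho\ge e^3/10>1$, and $H(x^w)\ge H(x^s)$. Also
$$
\int y\,d\varphi\le-0.9s\cdot20+0.2s\cdot23=-13.4s,\qquad D(w|y)\le2s+23s=25s .
$$
Using $V=U(y)$ and \eqref{three}, we conclude that
$$
\Gamma(w)=2\big(H(x^w)-H(x^s)\big)-2\int y\,d\varphi-D(w|y)\ge1.8s>0 .
$$
\end{proof}

\paragraph{The critical strike}
When $1<\lambda_-<\lambda_+$, define
$$
K_c=K(\lambda_-)=\frac{\lambda_--1}{T\,(C-G(\lambda_-))},\qquad\text{where }\int_0^{\lambda_-}\frac{dy}{C-G(y)}=T .
$$
By \eqref{gbound}, $K_c\to1-1/\lambda_-$ as $T\to0$. For short maturities this strike is therefore in the money.

\begin{theorem}\label{crit.thm}
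Let Assumption (A) hold and suppose that $1<\lambda_-<\lambda_+$.
\begin{itemize}
\item[i.] For every $T>0$ and $K>K_c$ we have $L_{\mathcal I}(K)>0$. Moreover $q_\eps(\PP^{y^K})=\infty$ for every $\eps>0$.
\item[ii.] Suppose in addition that $\lambda_+>2$ and $\int_0^{\lambda_-}G(-y)dy<\infty$. There is $T_0>0$, depending only on the law of $X$, such that the Esscher transform $\PP^{y^K}$ is efficient for every $T\le T_0$ and $0<K<K_c$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $y=y^K$.

\emph{Step 1: proof of i.} Here $y_0>\lambda_-$, so there are $\delta,\tau>0$ with $y\ge\lambda_-+2\delta$ on $[0,2\tau]$. Push the zero function up on $[0,\tau/2]$, at a sufficiently large unit cost, so that $\int_0^\tau e^{x^w_t}dt\ge T(K+1)$. Then $H(x^w)\ge0$ whatever happens after $\tau$. Now push down by $\Delta$ on $[\tau,2\tau]$ at unit cost $\lambda_-+\delta$, which is possible for every $\Delta$. By \eqref{Gamma}, $\Gamma(w)\ge\delta\Delta-O(1)$ as $\Delta\to\infty$, and Proposition \ref{rigid.prop} applies.

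For fixed $\eps$, the event $\{\int_0^\tau e^{X^\eps_t}dt\ge T(K+1)\}$ has positive probability. The variable $\exp(-\eps^{-1}\int_\tau^Ty\,dX^\eps)$ is independent of the path up to time $\tau$, and has infinite mean by \eqref{laplace}. Hence $q_\eps(\PP^y)=\infty$.

\emph{Step 2: reduction of ii to a pathwise inequality.} Now $K=K(s)$ with $1<s<\lambda_-$. We have $q_\eps(\PP^y)=\E[e^{\Phi(X^\eps)/\eps}]$, where
$$
\Phi(x)=2H(x)-\int y\,dx+\int_0^TG(y_t)dt .
$$
For a path with $H(x)>-\infty$, put $\varphi=x-x^s$. By \eqref{Ks},
$$
H(x)-H(x^s)=F(\varphi):=\log\Big(1+s\int(e^\varphi-1)d\rho\Big).
$$
Let $B(w,y)=G(w)-G(y)-G'(y)(w-y)\ge0$. Using $V=U(y)$ and $\dot x^s=G'(y)$, we find for any $w_t=\theta([t,T])$ with $G(w)$ integrable that
$$
\Phi(x)-2V-\Big(\int w\,dx-\int_0^TG(w_t)dt\Big)=2F(\varphi)+\int_0^TB(w_t,y_t)dt-\int(w+y)\,d\varphi .
$$
By Lemma \ref{chernoff.lm} of the Appendix, applied to $\Phi-2V$, it suffices to find for each $\varphi$ a function $w$ with
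\begin{equation}\label{path}
2F(\varphi)+\int_0^TB(w_t,y_t)dt\le\int(w+y)\,d\varphi .
\end{equation}
The measures $\theta$ must have uniformly bounded total variation, and the values of $w$ must stay in a compact subset of $(-\lambda_-,\lambda_+)$. Both choices below have these properties.

\emph{Step 3: paths whose average is distributed in time like that of $x^s$.} Define
$$
\rho'=\frac{e^\varphi\rho}{\int e^\varphi d\rho},\qquad d=\sup_{E\subset[0,T]}|\rho'(E)-\rho(E)|,\qquad w_t=2s\rho'([t,T])-y_t .
$$
Then $-y\le w\le2s-y$ and $|w-y|\le2sd$. The inequalities of Bernoulli and Pinsker give
$$
F(\varphi)\le s\log\int e^\varphi d\rho=s\int\varphi\,d\rho'-s\int\log\frac{d\rho'}{d\rho}\,d\rho'\le s\int\varphi\,d\rho'-2sd^2 .
$$
Since $\int(w+y)\,d\varphi=2s\int\varphi\,d\rho'$, inequality \eqref{path} holds as soon as
\begin{equation}\label{pinsker}
\int_0^TB(w_t,y_t)dt\le4sd^2 .
\end{equation}
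Fix $\eta\in(0,1)$ such that $J=[-2\eta\lambda_-,(1+2\eta)\lambda_-]$ lies in $(-\lambda_-,\lambda_+)$. If $d\le\eta$, then $w$ takes values in $J$, and the left-hand side of \eqref{pinsker} is at most $2s^2d^2T\max_JG''$. Hence \eqref{pinsker} holds for $T\le2/(\lambda_-\max_JG'')$.

\emph{Step 4: the remaining paths.} Suppose that $d>\eta$. Put $\lambda=\max(2,\lambda_-)$ and fix $\delta>0$ with $\lambda+\delta<\lambda_+$. Let $M=\sup\varphi\ge0$, choose $t_*$ with $\varphi_{t_*}\ge M-T$, and define
$$
w_t=(\lambda+\delta)\mathbf 1_{t\le t_*}-s\rho([t,T]\cap\{\varphi\le0\}).
$$
Then $-y\le w\le\lambda+\delta$ and
\begin{equation}\label{far1}
\int(w+y)\,d\varphi\ge(\lambda+\delta)(M-T)+s\int\varphi^+d\rho .
\end{equation}
Write $\int\varphi^+d\rho=\xi M$ with $\xi\in[0,1]$, and put $r=(\lambda+s\xi)/2\ge\max(1,s\xi)$. By convexity of the exponential and Bernoulli's inequality,
$$
e^{F(\varphi^+)}\le1+s\xi(e^M-1)\le1+r(e^M-1)\le e^{rM}.
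$$
Thus $2F(\varphi^+)\le\lambda M+s\int\varphi^+d\rho$. Together with \eqref{far1} this gives
\begin{equation}\label{far2}
\int(w+y)\,d\varphi-2F(\varphi)\ge\delta M+2\big(F(\varphi^+)-F(\varphi)\big)-(\lambda+\delta)T .
\end{equation}

Suppose that $e^M\le1+\eta/2$. Since $\eta<d\le\int|e^\varphi-1|d\rho$, we then have $\int(e^{\varphi^+}-e^\varphi)d\rho\ge\eta/2$, and so
$$
F(\varphi^+)-F(\varphi)\ge\frac{s\eta/2}{1+s\eta/2}\ge\frac\eta3 .
$$
Whatever the value of $M$, the right-hand side of \eqref{far2} is therefore at least
$$
\min\{\delta\log(1+\eta/2),\,2\eta/3\}-(\lambda+\delta)T .
$$
On the other hand, $B$ is convex in its first argument, so
$$
\int_0^TB(w_t,y_t)dt\le\frac1{\min_{[0,s]}g}\int_0^{\lambda_-}\big(B(-y,y)+B(\lambda+\delta,y)\big)dy .
$$
The last integral is finite by assumption. By \eqref{gbound} the right-hand side is $O(T)$, uniformly in $s\in(1,\lambda_-)$. This proves \eqref{path} for all $T$ below a threshold which does not depend on $s$ or $\varphi$.
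\end{proof}

\begin{remark}
We do not decide the case $K=K_c$. Nor do we determine the exact set of strikes with positive loss when $\lambda_-\ge\lambda_+$, or for long maturities.
\end{remark}

\paragraph{The size of the loss}
For $a>0$ define
$$
\lambda_\pm(a)=\sup\{y\ge0:G_0(\pm y)\le a\}.
$$
These numbers increase to $\lambda_\pm$ as $a\to\infty$. Their difference measures the asymmetry of the two tails, even when $\lambda_\pm=\infty$.

\begin{theorem}\label{size.thm}
Let Assumption (A) hold. Suppose that $\lambda_->1$, that the support of $\nu$ is unbounded in both directions, and that $\lambda_+(a)-\lambda_-(a)\to\beta\in\mathbb R$. Then
$$
\lim_{K\to\infty}\frac{L_{\mathcal E}(K)}{\log K}=\beta^+,\qquad\lim_{K\to\infty}\frac{L_{\mathcal I}(K)}{\log K}=0 .
$$
If moreover $\lambda_+<\infty$ and $\nu((a,a+1))=e^{-\lambda_+a+o(a)}$ as $a\to\infty$, then for the original option, as $K\to\infty$,
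$$
\inf_{\Q\in\mathcal E}\frac{q_1(\Q)}{p_1^2}=K^{\beta^++o(1)},\qquad\inf_{\Q\in\mathcal I}\frac{q_1(\Q)}{p_1^2}=K^{o(1)} .
$$
\end{theorem}
\begin{proof}
Put $a=\log K$ and $l_\pm=\lambda_\pm(a)$, and fix a small $\delta>0$. As $a\to\infty$,
\begin{equation}\label{rapid}
G_0(\pm(l_\pm-\delta))=o(a),\qquad G_0(\pm(l_\pm+\delta))/a\to\infty,\qquad e^{2l_\pm}=o(a).
\end{equation}
For the plus sign this is clear if $\lambda_+<\infty$. If $\lambda_+=\infty$, the jumps being unbounded, we have $G_0(y)\sim\int_{u>R}e^{yu}\nu(du)$ as $y\to\infty$, for each $R>0$. Hence $G_0(y+\delta)/G_0(y)\to\infty$ and $e^{-2y}G_0(y)\to\infty$, while $G_0(l_+)=a$. The minus sign is treated in the same way.

\emph{Step 1: upper bounds.} Put $s=l_+-\delta$ and $y=\min(l_+,l_-)-\delta$. Both exceed $1$ for large $a$. For $k\in\{1,2\}$, $r\ge k$ and $\eps\le1$, Jensen's inequality gives
\begin{equation}\label{jensen}
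e^{kH(X^\eps)/\eps}\le K^{(k-r)/\eps}A(X^\eps)^{r/\eps}\le K^{(k-r)/\eps}\frac1T\int_0^Te^{rX^\eps_t/\eps}dt .
\end{equation}
Taking $k=1$ and $r=s$, we get
\begin{equation}\label{up1}
\eps\log p_\eps\le(1-s)a+o(a).
\end{equation}
Taking $k=2$ and $r=s+y$, we get for the constant Esscher parameter $y$
\begin{equation}\label{up2}
\begin{aligned}
\eps\log q_\eps(\PP^y)&\le(2-s-y)a+T\big(|G(s)|+|G(-y)|+|G(y)|\big)\\&=(2-s-y)a+o(a).
\end{aligned}
\end{equation}
Finally let $w=s\mathbf 1_{u>1}$, which tilts only the sum $\Sigma$ of the jumps of $X$ larger than $1$. Since $\Sigma$ increases, $A(X^\eps)\le e^{\Sigma^\eps_T}A(X^\eps-\Sigma^\eps)$. By \eqref{rapid}, the cumulant generating function of $\Sigma$ at $s$ is $o(a)$, and that of $X-\Sigma$ at $2s$ is $O(e^{2s})=o(a)$. Arguing as in \eqref{jensen} with $r=2s$, and using independence, we obtain
\begin{equation}\label{up3}
\eps\log q_\eps(\PP^w)\le(2-2s)a+o(a).
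\end{equation}

\emph{Step 2: the price.} Let $\tilde X_t=X^\eps_t-\mu t$, and split $[0,T]$ into consecutive intervals $I_1,\dots,I_4$ of length $T/4$. Fix $b\ge1$ and put $\Delta=a+|\mu|T+3b+\log8$. Let $N_j$ be the event that, during $I_j$, $\tilde X$ stays within $b$ of its value at the start of $I_j$. Let $R_j$ be the event that its increment over $I_j$ lies in $(\Delta,\Delta+3b)$. On each of the events
\begin{equation}\label{events}
R_1\cap N_2\qquad\text{and}\qquad N_1\cap N_2\cap R_3\cap N_4
\end{equation}
we have $A(X^\eps)\ge2K$, so $H(X^\eps)\ge a$. As $\eps\to0$, $\PP(N_j)\to1$, and Cram\'er's theorem gives
\begin{equation}\label{cramer}
\liminf_{\eps\to0}\eps\log\PP(R_j)\ge-\sup_z\Big\{z(\Delta+b)-\frac T4G_0(z)\Big\}\ge-(l_++\delta)a-o(a).
\end{equation}
For the last inequality, note that by \eqref{rapid} and convexity the expression in braces is decreasing, or equal to $-\infty$, for $z\ge l_++\delta$. Since $\delta$ is arbitrary, \eqref{up1} and \eqref{cramer} give
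\begin{equation}\label{Vlarge}
V=(1-l_+)a+o(a).
\end{equation}
Together with \eqref{up2} and \eqref{up3}, this proves the upper bounds on the two losses.

\emph{Step 3: the lower bound for $\mathcal E$.} Let $y$ now be any Esscher parameter, possibly depending on $\eps$. The density $d\PP/d\PP^y$ is the product of the independent variables
$$
Z_j=\exp\frac1\eps\Big(-\int_{I_j}y\,d\tilde X+\int_{I_j}G_0(y_t)dt\Big).
$$
Since $\E[Z_j^{-1}]=1$, the Cauchy--Schwarz inequality gives $\E[Z_j\mathbf 1_E]\ge\PP(E)^2$ for every event $E$. Let $\bar y$ be the average of $y$ over $I_3$.

Suppose that $\bar y\le l_-+\delta$. Given that the increment of $\tilde X$ over $I_3$ equals $z$, the conditional mean of $\int_{I_3}y\,d\tilde X$ is $\bar yz$, because the increments are exchangeable. By Jensen's inequality,
$$
\E[Z_3\mathbf 1_{R_3}]\ge e^{-(l_-+\delta)(\Delta+3b)/\eps}\,\PP(R_3).
$$
Restricting to the second event in \eqref{events}, we get for small $\eps$
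$$
\eps\log q_\eps(\PP^y)\ge(2-l_+-l_--2\delta)a-o(a).
$$
Suppose instead that $\bar y>l_-+\delta$. By \eqref{laplace} and convexity, $\eps\log\E[Z_3]\ge\frac T4G_0(-l_--\delta)$. Restricting to the first event in \eqref{events}, we get for small $\eps$
$$
\eps\log q_\eps(\PP^y)\ge(2-2l_+-2\delta)a+\tfrac T4G_0(-l_--\delta)-o(a).
$$
By \eqref{rapid}, and since $l_+-l_-$ is bounded, this exceeds the previous bound for large $a$. Both bounds are uniform in $y$. In view of \eqref{Vlarge}, $L_{\mathcal E}(K)\ge(\beta-2\delta-o(1))a$. Since losses are nonnegative, the first assertion follows.

\emph{Step 4: the case $\eps=1$.} The limit $\eps\to0$ was used only to bound $\PP(N_j)$ and $\PP(R_j)$ from below. For $\eps=1$, choose $b$ so large that $\PP(N_j)>0$ and that the increment of $\tilde X-\Sigma$ over $I_j$ lies in $(-b,b)$ with positive probability. If in addition $\Sigma$ jumps exactly once in $I_j$, by an amount in $(\Delta+b,\Delta+b+1)$, then $R_j$ occurs. Hence $\PP(R_j)\ge e^{-\lambda_+a-o(a)}$. This replaces \eqref{cramer}, and the three steps above apply with $\log p_1$ in place of $V$.
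\end{proof}

\begin{remark}
When $\beta>0$, the Esscher transforms are thus far from optimal within $\mathcal I$: tilting only the upward jumps removes the leading term of the loss. By Theorem \ref{large.thm}, no measure in $\mathcal I$ removes all of it.
\end{remark}

\paragraph{An efficient estimator}
The obstruction disappears if the Esscher parameter is drawn afresh for each path. Fix $s\in(1,\lambda_+)$ and $\eps\le1$. Draw the exponential times $\ell_1,\dots,\ell_N$ of Lemma \ref{death.lm}. If $\ell_0\le0$, return $\widehat P=0$. Otherwise simulate $X$ under $\PP^Y$, which has a piecewise constant Esscher parameter, and return
$$
\widehat P=\Pi_\eps\,e^{-C\ell_0/\eps}\,\frac{e^{H(X^\eps)/\eps}}{W}.
$$

\begin{theorem}\label{death.thm}
Let Assumption (A) hold and let $T,K>0$. The estimator $\widehat P$ is unbiased for $p_\eps$ and satisfies $0\le\widehat P\le\Pi_\eps e^{\hat h(s)/\eps}$. It is efficient if $K(s)=K$. If this equation has no solution, it is efficient for a suitable choice of $s=s_\eps\to\lambda_+$.
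\end{theorem}
\begin{proof}
Unbiasedness is \eqref{mixture} with $f=e^{H(X^\eps)/\eps}/W$. The bound follows from \eqref{conj} and $W\ge A(X^\eps)^{s/\eps}$. Hence
$$
\limsup_{\eps\to0}\eps\log\E[\widehat P^2]\le2\big(\Lambda(s)+\hat h(s)\big).
$$
If $K(s)=K$, the right-hand side equals $2V$ by Proposition \ref{price.prop}. Otherwise the proof of that proposition gives $s_k\uparrow\lambda_+$ with $\Lambda(s_k)+\hat h(s_k)\to V$. We then let $k\to\infty$ sufficiently slowly as $\eps\to0$.
\end{proof}

\section{Examples}\label{ex.sec}

\paragraph{The variance gamma model}
The one-asset model used in \cite[Section 5]{GT} has
$$
G(y)=y\log1.18-\log(1+0.2y-0.02y^2),\qquad\lambda_\pm=5(\sqrt3\pm1).
$$
Thus $\lambda_-\approx3.66$ and $\lambda_+\approx13.66$. All assumptions of Theorems \ref{large.thm}--\ref{death.thm} hold, and $T_0$ can be made explicit.

\begin{proposition}
In this model, Theorem \ref{crit.thm}.ii holds with $T_0=3$.
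\end{proposition}
\begin{proof}
Let $1<s<\lambda_-$. Since $2\lambda_-<\lambda_+$, the function $w$ from Step 3 of the proof of Theorem \ref{crit.thm} takes values in $[-s,2s]\subset(-\lambda_-,\lambda_+)$ for every path. It therefore suffices to check \eqref{pinsker} for all $d$.

We have $G''(z)=(\lambda_+-z)^{-2}+(\lambda_-+z)^{-2}$. For $0\le y\le s$ and $-y\le w\le2s$, Taylor's formula gives $B(w,y)\le(w-y)^2k(y)$, where
$$
k(y)=\frac1{2(\lambda_+-2\lambda_-)^2}+\int_0^1\frac{(1-r)\,dr}{(\lambda_-+(1-2r)y)^2}.
$$
Integrating first in $y$,
$$
\int_0^{\lambda_-}k(y)dy=\frac{\lambda_-}{2(\lambda_+-2\lambda_-)^2}+\frac1{2\lambda_-}<0.19 .
$$
Moreover $-0.04<G'(0)<G'(\lambda_-)<0.13$. For $T\le3$, \eqref{gbound} thus gives $g\ge s(1/T-0.13)\ge0.2s$. Hence
$$
\int_0^TB(w_t,y_t)dt\le4s^2d^2\int_0^s\frac{k(y)}{g(y)}dy\le4sd^2 .
$$
\end{proof}

For $T=1$, the bound $g\ge0.87s$ already shows that $K_c<0.84$. Evaluating \eqref{Cdef} gives $C\approx3.73$, and since $G(\lambda_-)\approx0.22$ we find $K_c\approx0.76$. So no measure with independent increments is efficient for a one-year Asian call at or out of the money, and for these options the candidate has infinite variance.

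Here $\beta=\lambda_+-\lambda_-=10$. For the original option, the best Esscher transform therefore has relative second moment $K^{10+o(1)}$ as $K\to\infty$. By contrast, the estimator of Theorem \ref{death.thm} with $\eps=1$ and fixed $s$ has relative second moment at most $\Pi_1e^{\hat h(s)}/p_1=K^{\lambda_+-s+o(1)}$, and $s$ may be taken as close to $\lambda_+$ as desired.

\paragraph{Normal inverse Gaussian and CGMY models}
In the normal inverse Gaussian model, and in the CGMY model with index in $(0,2)$, the function $G$ is finite at both endpoints of its bounded domain. Theorem \ref{large.thm} applies under Assumption (A). Theorem \ref{size.thm} applies with $\beta=\lambda_+-\lambda_-$ when $\lambda_\pm>1$. Both parts of Theorem \ref{crit.thm} apply when $1<\lambda_-<\lambda_+$ and $\lambda_+>2$.

\paragraph{Merton's model}
Let the jumps arrive at rate $c>0$ and be normal with mean $\alpha$ and variance $v^2>0$. Then $\lambda_\pm=\infty$, so every Esscher transform has finite variance. Theorem \ref{large.thm} nevertheless applies. Since $G_0(y)\sim c\exp(\alpha y+v^2y^2/2)$ as $|y|\to\infty$, Theorem \ref{size.thm} holds with $\beta=-2\alpha/v^2$. When the mean jump is negative,
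$$
L_{\mathcal E}(K)\sim\frac{2|\alpha|}{v^2}\log K,\qquad K\to\infty .
$$

\section*{Appendix}

\begin{lemma}\label{chernoff.lm}
Let $\mathcal W$ be a set of functions $w_t=\theta([t,T])$ with $|\theta|([0,T])\le b$, taking values in a compact interval $[-b_-,b_+]\subset(-\lambda_-,\lambda_+)$, where $b_\pm\ge0$. Let $\Phi$ be a measurable functional such that, for every path $x$,
$$
\Phi(x)\le\sup_{w\in\mathcal W}\Big\{\int w\,dx-\int_0^TG(w_t)dt\Big\}.
$$
Then $\limsup_{\eps\to0}\eps\log\E[e^{\Phi(X^\eps)/\eps}]\le0$.
\end{lemma}
\begin{proof}
Remove from $X$ the jumps $u$ with $|u|>R$. For every $w\in\mathcal W$, their contribution to $\eps^{-1}\int w\,dX^\eps$ is at most $\sum(b_+u^++b_-u^-)$. This sum is independent of the rest of the process, and its exponential has mean
$$
\exp\frac T\eps\int_{|u|>R}\big(e^{b_+u^++b_-u^-}-1\big)\nu(du).
$$
As $R\to\infty$ the integral tends to zero, and the cumulant generating function of the rest converges to $G$ uniformly on $[-b_-,b_+]$. It therefore suffices to bound the supremum when the jumps are bounded, so that $G$ is finite everywhere.

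Let $t_i=iT/k$, and let $S$ be the largest oscillation of $X^\eps$ over the $k$ intervals $[t_{i-1},t_i]$. For $w\in\mathcal W$, let $\bar w$ be the step function whose value on $(t_{i-1},t_i]$ is $w_{t_i}$ rounded to a multiple of $1/k$. Only finitely many functions $\bar w$ arise, and
$$
\Big|\int(w-\bar w)\,dX^\eps\Big|\le(b+1)S,\qquad\int_0^T|w_t-\bar w_t|dt\le\frac{(b+1)T}k .
$$
The supremum is therefore at most
$$
\Psi=\max_{\bar w}\Big\{\int\bar w\,dX^\eps-\int_0^TG(\bar w_t)dt\Big\}+(b+1)S+O(1/k).
$$
By Doob's inequality for the exponential martingales of $X$, for each $r>0$ there is $c(r)<\infty$, independent of $k$, with $\limsup_{\eps\to0}\eps\log\E[e^{rS/\eps}]\le c(r)/k$. Bound the maximum of the exponentials by their sum, and apply \eqref{laplace} and H\"older's inequality with conjugate exponents $p,p'$. This gives
$$
\limsup_{\eps\to0}\eps\log\E[e^{\Psi/\eps}]\le T\max_{|z|\le b+1}\Big\{\frac{G(pz)}p-G(z)\Big\}+\frac{c(p'(b+1))}{p'k}+O(1/k).
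$$
Let $k\to\infty$ and then $p\downarrow1$.
\end{proof}

\end{document}
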